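# A Short Proof That Muon Does Not Converge on Convex Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parshakova, Khaled, Crawshaw, Garrigos and Gower proved that Muon can fail on convex Lipschitz functions. They used two counterexamples, one restricting the stepsizes and the other restricting the momentum. Lai, Lin and Zhang removed both restrictions with an implicitly constructed function. We give a simpler proof, which uses one explicit function and one induction with three cases. It covers all matrix sizes $m,n\ge2$, all adaptive stepsizes, almost every initialization, and all momentum schedules below a given $\beta<1$. Independently, we derive both original statements, with their original function and constants, from a single inequality. We also shorten the proof that error feedback restores convergence.

## 1 Introduction

Muon [JJB+24] moves a weight matrix along the polar factor of its momentum, and is now used to train large language models [LSY+25]. Most of its theory assumes smoothness. Parshakova et al. [PKC+26] showed that convexity and Lipschitz continuity alone do not guarantee convergence. Their first counterexample allows any momentum $\beta\in[0,1)$, but needs monotone stepsizes and an initialization fitted to them. Their second allows adaptive stepsizes and almost any initialization, but needs $\beta<1/2$. Lai, Lin and Zhang [LLZ26] extended the second conclusion to all $\beta<1$. Appendix A reviews this work.

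All these proofs show that $W_{11}+W_{22}$ never changes. This holds as long as the traceless part of the momentum avoids a small neighborhood of zero. In the earlier examples that part is a single number. Whenever it changes sign it must *jump over* the neighborhood. For large $\beta$, verifying this has required either solving for the trajectory [PKC+26] or tuning the function to the arithmetic of the powers of $\beta$ [LLZ26].

We add one off-diagonal direction, so that the momentum can *go around* the neighborhood. It then suffices to show that a ratio of two weights avoids an interval. Geometric decay does not change a ratio, so no power of $\beta$ appears in the proof.

### 1.1 Contributions

**One counterexample for all parameters.** Counterexample I proves non-convergence for every momentum level and every adaptive stepsize rule. The proof computes no trajectory, and all its constants are explicit. It also allows the momentum parameter to vary with time.

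**The original statements from one inequality.** Counterexample II consists of the two statements of [PKC+26], unchanged. They are the cases $k=1$ and $k=\infty$ of Lemma B.2. Neither of our two counterexamples depends on the other.

**A shorter analysis of error feedback.** Theorem 4.1 gives the positive result of [PKC+26], with a slightly smaller constant.

## 2 Muon and its parameters

Fix $m,n\ge2$ and give $\mathbb R^{m\times n}$ the trace inner product. If $M=U\Sigma V^\top$ is a reduced SVD, set $\operatorname{polar}(M)=UV^\top$. Starting from $W_0$ and $M_{-1}=0$, Muon iterates

$$
G_t\in\partial f(W_t),\qquad M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad W_{t+1}=W_t-\lambda_t\operatorname{polar}(M_t),
$$

where $\lambda_t>0$ and $\beta_t\in[0,1)$. We call the parameters *adaptive* if $\lambda_t$ and $\beta_t$ are prescribed functions of $G_0,\dots,G_t$. Offline schedules are a special case.

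*Regularized Muon* multiplies the step by $\|M_t\|_{\rm nuc}$. It is Muon with stepsize $\lambda_t\|M_t\|_{\rm nuc}$ (or stepsize $1$ when $M_t=0$), and this substitution preserves adaptivity. It therefore needs no separate proof.

Our objectives have the form $f(W)=\max_{G\in\mathcal G}\langle G,W\rangle$ with $\mathcal G$ finite, so they are convex and Lipschitz. An element of $\mathcal G$ attaining the maximum is an *active piece* at $W$. The subdifferential $\partial f(W)$ is the convex hull of the active pieces.

## 3 Counterexamples for Muon

The proofs for this section are in Appendix B. We use the coordinates

$$
p(W)=W_{11}+W_{22},\qquad z(W)=(W_{11}-W_{22},\;W_{12}+W_{21}),
$$

and write $p_t=p(W_t)$ and $z_t=z(W_t)$. For $a\in\mathbb R$ and $b\in\mathbb R^2$, let

$$
[a,b]=\begin{pmatrix}a+b_1&b_2\\ b_2&a-b_1\end{pmatrix},
$$

padded with zeros to size $m\times n$. Then $\langle[a,b],W\rangle=a\,p(W)+\langle b,z(W)\rangle$.

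> **Definition 3.1.** Given $\beta\in[0,1)$, let $\varepsilon=(1-\beta)/8$, $u=(1,0)$ and $v=(2,1)$. With $p=p(W)$ and $z=z(W)$, define
> $$f(W)=\varepsilon^4|p|+\max\{0,\langle u,z\rangle,\langle v,z\rangle\}-\langle\varepsilon^3u+\varepsilon^2v,\,z\rangle .$$

The six pieces of $f$ are $[\pm\varepsilon^4,\;g-\varepsilon^3u-\varepsilon^2v]$ with $g\in\{0,u,v\}$. The subtracted term is a convex combination of the three entries of the maximum. Hence $f\ge\varepsilon^4|p|$, the minimum value is $f(0)=0$, and every minimizer has $p=0$. The next fact gives a condition under which Muon leaves $p$ unchanged.

> **Proposition 3.2.** If $M_t$ is a positive multiple of $[a,b]$ with $|a|<\|b\|_2$, then
> $$p_{t+1}=p_t,\qquad z_{t+1}=z_t-2\lambda_t\,b/\|b\|_2 .$$

Our main result is that this condition holds at every step.

> **Counterexample I (any momentum, any stepsizes).** Let $\beta\in[0,1)$ and let $f$ be given by Definition 3.1. Run Muon or regularized Muon with any $\lambda_t>0$ and $\beta_t\in[0,\beta]$. Then, for all $t\geq 0$ and every minimizer $W^\star$,
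> $$p_t=p_0,\qquad f(W_t)-\inf f\ge\varepsilon^4|p_0|,\qquad\|W_t-W^\star\|_F\ge|p_0|/\sqrt2 .\tag{1}$$
> This holds
> - for every $W_0$, if each $G_t$ is an active piece;
> - for almost every $W_0$ and any choice of subgradients, if the parameters are adaptive.

Since $p_0\neq0$ almost everywhere, Muon fails from almost every starting point, however close to a minimizer. The choice $\beta_0=0$ and $\beta_t=\beta$ for $t\ge1$ gives the setting of [LLZ26, Theorem 3.1]. On the open set $|p_0|>8/\varepsilon^3$, the bounds (1) imply the bounds (2) below.

The statements in [PKC+26, Counterexamples 3.3 and 3.4] have two further features. They name a particular function, and one of them gives an open set of initializations with no exceptional points under any tie-breaking. We prove them in that exact form too.

> **Counterexample II (the original statements).** Let $f_c(W)=c|W_{11}+W_{22}|+|W_{11}-W_{22}|$ and $\beta_t\equiv\beta$.
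>
> **(a)** Let $\beta\in[0,1)$ and $c=(1-\beta)/2$, and let $(\lambda_t)$ be an offline, positive, nonincreasing sequence. If $\lim\lambda_t>0$, there is a nonempty open set of initializations from which Muon satisfies
> $$f_c(W_t)-\inf f_c\ge1-\beta,\qquad\|W_t-W^\star\|_F\ge(1-\beta)/2\tag{2}$$
> for all $t\ge0$ and every minimizer $W^\star$. If $\lambda_t$ decreases strictly to $0$, some initialization has this property.
>
> **(b)** Let $\beta\in[0,1/2)$ and $c=1/2-\beta$, and let the stepsizes be adaptive. From almost every initialization, neither Muon nor regularized Muon converges to a minimizer.
>
> Both parts hold for any choice of subgradients.

## 4 Restoring convergence with error feedback

Let $\mathcal C$ satisfy $\|W-\mathcal C(W)\|_F^2\le(1-\delta)\|W\|_F^2$ for all $W$, where $\delta\in(0,1]$. The EF-M method of [PKC+26] starts from $E_0=M_{-1}=0$ and, for a fixed $\beta\in[0,1)$, iterates

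$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)G_t,&P_t&=E_t+\lambda_tM_t,\\
W_{t+1}&=W_t-\mathcal C(P_t),&E_{t+1}&=P_t-\mathcal C(P_t).
\end{aligned}
$$

EF-Muon is the case $\mathcal C(W)=\frac1r\|W\|_{\rm nuc}\operatorname{polar}(W)$ with $r=\min\{m,n\}$. Expanding the square gives $\|W-\mathcal C(W)\|_F^2\le\|W\|_F^2-\frac1r\|W\|_{\rm nuc}^2$, so one may take $\delta=1/r$.

> **Theorem 4.1.** Let $f$ be convex with a minimizer $W^\star$. Suppose that, conditionally on the past, $\mathbb E_t[G_t]\in\partial f(W_t)$ and $\mathbb E_t\|G_t\|_F^2\le\sigma^2$. Let $(\lambda_t)$ be offline, positive and nonincreasing. With $\rho=\sqrt{1-\delta}$ and $\bar W_T=\frac1{T+1}\sum_{t=0}^TW_t$, EF-M satisfies
> $$\mathbb Ef(\bar W_T)-f(W^\star)\le\frac{\|W_0-W^\star\|_F^2}{2\lambda_T(T+1)}+\sigma^2\Big(\frac\rho{1-\rho}+\frac\beta{1-\beta}+\frac12\Big)\frac{\sum_{t=0}^T\lambda_t^2}{\lambda_T(T+1)}.$$

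The proof is in Appendix C. Since $\rho/(1-\rho)=\rho(1+\rho)/\delta\le2\sqrt{1-\delta}/\delta$, this implies the general bound of [PKC+26]. Their anytime rate is the case $\lambda_t=1/\sqrt{t+1}$, for which $\lambda_T(T+1)=\sqrt{T+1}$ and $\sum_{t\le T}\lambda_t^2\le1+\log(T+1)$.

## 5 Conclusions and future directions

Restricting Muon to diagonal matrices simplifies its update, but in the earlier examples it also confines the relevant part of the momentum to a line. With one more direction, non-convergence follows from an invariant that is insensitive to scale, and hence to the exact momentum parameters. It would be interesting to know whether a similar invariant exists for approximate polar factors.

## 6 Limitations

We treat only the exact polar factor and Polyak momentum. The slope $\varepsilon^4$ is much smaller than the slope $c$ in Counterexample II(a), and we have not optimized it. Counterexample I requires $\sup_t\beta_t<1$. For certain schedules with $\beta_t\to1$, convergence along bounded trajectories is proved in [LLZ26, Theorem 3.2].

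# Supplementary Material

## A Prior work

**The conserved sum.** Karimireddy et al. [KRSJ19] introduced the planar version of $f_c$ and observed that sign descent can conserve the sum of the two coordinates. Parshakova et al. [PKC+26] added momentum and transferred the example to Muon. Lemma B.1 is their countability argument, separated from the dynamics. The alternating initialization in Counterexample II(a) is also theirs. Lemma B.2 replaces their two separate analyses of the momentum, one of which uses a closed formula.

**Unequal slopes.** The closest result to Counterexample I is [LLZ26, Theorem 3.1]. Two of our ingredients appear there: slopes of very different sizes, and the observation that a steep piece can be entered only after the momentum has decayed. Their function is diagonal. Their proof selects $\mu$ outside a countable set and uses compactness to obtain $\inf_{i\ge0,\,j\ge1}|\beta^i-\mu(1-\beta^j)|>0$. It then defines the slopes from this infimum and bounds distances to an infinite family of intervals. Our third piece and the invariant (3) remove all of these steps.

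**Approximate orthogonalization.** With finitely many Newton–Schulz steps, [DDJ26] proves non-convergence caused by skewed stochastic noise, while [LT26] proves nonsmooth stationarity guarantees.

**Error feedback.** Comparing a method with an auxiliary subgradient sequence is the perturbed iterate technique [MPP+17], applied to error feedback in [SCJ18, KRSJ19]. The sequence $Y_t$ in Appendix C is that of [PKC+26], written in closed form. Our only change is to treat momentum and compression by one geometric sum.

## B Proofs in Section 3

### B.1 Two basic facts

*Proof of Proposition 3.2.* Zero padding only pads the singular vectors, so assume $m=n=2$. The polar factor of an invertible symmetric matrix is obtained by replacing each eigenvalue with its sign. The matrix $[0,b]$ has eigenvalues $\pm\|b\|_2$. Adding $aI$ and scaling by a positive number changes neither their signs nor the eigenvectors. Hence $\operatorname{polar}(M_t)=[0,b]/\|b\|_2$, which has $p=0$ and $z=2b/\|b\|_2$. ∎

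> **Lemma B.1.** Let $f=\max_{G\in\mathcal G}\langle G,\cdot\rangle$ with $\mathcal G$ finite, and run Muon with adaptive parameters. For almost every $W_0$, each iterate has exactly one active piece.

*Proof.* Ties occur only on a finite union $\mathcal N$ of hyperplanes. The displacement $W_t-W_0$ is determined by $G_0,\dots,G_{t-1}$. So the finite sequences in $\mathcal G$ produce a countable set $\mathcal D\ni0$ of displacements. Take $W_0$ outside the null set $\bigcup_{D\in\mathcal D}(\mathcal N-D)$. If $G_0,\dots,G_{t-1}\in\mathcal G$, then $W_t\notin\mathcal N$, and so $G_t\in\mathcal G$. Induction completes the proof. ∎

### B.2 Proof of Counterexample I

By Lemma B.1, it suffices to treat the first case. Thus $G_t=[\pm\varepsilon^4,\;g_t-\varepsilon^3u-\varepsilon^2v]$, where $g_t$ maximizes $\langle g,z_t\rangle$ over $g\in\{0,u,v\}$.

The momentum $M_t$ is a nonnegative combination of $G_0,\dots,G_t$ with total weight $\omega_t\in(0,1]$. Let $x_t$ and $y_t$ be the fractions of this weight carried by the times $s$ with $g_s=u$ and $g_s=v$, respectively. Then

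$$
M_t=\omega_t[a_t,b_t],\qquad|a_t|\le\varepsilon^4,\qquad b_t=(x_t-\varepsilon^3)u+(y_t-\varepsilon^2)v .
$$

At time $t$, the older fractions are multiplied by a common factor in $[0,1]$, and $G_t$ receives the fraction $(1-\beta_t)/\omega_t\ge8\varepsilon$. We claim that, for all $t$,

$$
x_t\le\tfrac\varepsilon2\,y_t\qquad\text{or}\qquad x_t\ge2\varepsilon\,y_t .\tag{3}
$$

**Whenever (3) holds, Proposition 3.2 applies.** Suppose instead that $\|b_t\|_2\le\varepsilon^4$. The second coordinate of $b_t$ gives $|y_t-\varepsilon^2|\le\varepsilon^4$, and the first then gives $|x_t-\varepsilon^3|\le3\varepsilon^4$. Since $\varepsilon\le\frac18$, we get $x_t/\varepsilon^3\in[\frac58,\frac{11}8]$ and $y_t/\varepsilon^2\in[\frac{63}{64},\frac{65}{64}]$. Thus $\varepsilon/2<x_t/y_t<2\varepsilon$, contradicting (3).

**Proof of (3).** Set $x_{-1}=y_{-1}=0$, and assume (3) at all times before $t$.

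- If $g_t=0$, then $(x_t,y_t)$ is a nonnegative multiple of $(x_{t-1},y_{t-1})$, so (3) persists.
- If $g_t=u$, then $x_t\ge8\varepsilon\ge2\varepsilon y_t$.
- If $g_t=v$, then $y_t\ge8\varepsilon$, so it suffices to show $x_t\le4\varepsilon^2$. Let $s<t$ be the last time with $g_s\ne v$. If there is none, then $x_t=0$. Otherwise, maximality gives $\langle v-g_s,z_s\rangle\le0\le\langle v-g_s,z_{s+1}\rangle$. By Proposition 3.2, $z_{s+1}-z_s$ is a positive multiple of $-b_s$, so
$$
0\ge\langle v-g_s,b_s\rangle=\begin{cases}2(x_s-\varepsilon^3)+5(y_s-\varepsilon^2)&\text{if }g_s=0,\\ (x_s-\varepsilon^3)+3(y_s-\varepsilon^2)&\text{if }g_s=u.\end{cases}
$$
Since $y_s\ge0$, both cases give $x_s\le\varepsilon^3+3\varepsilon^2\le4\varepsilon^2$. Only $v$ occurs at times $s+1,\dots,t$, so $x_t\le x_s$.

This proves (3). Proposition 3.2 therefore applies at every step, and $p_t=p_0$. The bounds in (1) follow from $f\ge\varepsilon^4|p|$, $p(W^\star)=0$ and $|p(W)|\le\sqrt2\|W\|_F$. ∎

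### B.3 Proof of Counterexample II

Write $q_t=(W_t)_{11}-(W_t)_{22}$ and $s_t=\operatorname{sign}(q_t)$.

> **Lemma B.2.** Let $c>0$ and $1\le k\le\infty$ satisfy $(1+c)\sum_{i=1}^k\beta^i<1-c$, and run Muon on $f_c$. Suppose that $q_0,\dots,q_t$ are nonzero and that every run of equal signs among them has length at most $k$. Then $p_{t+1}=p_t$ and $q_{t+1}=q_t-2\lambda_ts_t$.

*Proof.* For $j\le t$ we have $G_j=[\alpha_j,(s_j,0)]$ with $|\alpha_j|\le c$. Hence $M_j=[a_j,(h_j,0)]$ for some scalars $a_j,h_j$. By Proposition 3.2, it suffices to show $s_th_t>|a_t|$, which we do by induction on $t$.

The margin $d_j=s_th_j-|a_j|$ satisfies $d_j\ge\beta d_{j-1}+(1-\beta)(s_ts_j-c)$. Let $\tau<t$ be the last time with $s_\tau=s_t$, or $\tau=-1$ if there is none. Then $d_\tau\ge0$, by induction or because $M_{-1}=0$. The times strictly between $\tau$ and $t$ have the opposite sign, so there are at most $k$ of them. Therefore

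$$
d_t\ge(1-\beta)\Big((1-c)-(1+c)\sum_{i=1}^k\beta^i\Big)>0.\qquad∎
$$

*Proof of (a).* For $k=1$, the condition of Lemma B.2 reads $c<\frac{1-\beta}{1+\beta}$, which holds.

Let $\lambda=\lim\lambda_t$ and $S_t=2\sum_{j<t}(-1)^j\lambda_j$. The sums $S_0,S_2,\dots$ increase to a limit $L$, and $S_1,S_3,\dots$ decrease to $L+2\lambda$. If $\lambda>0$, choose any $q_0\in(L,L+2\lambda)$. If $\lambda_t$ decreases strictly to $0$, both sequences are strictly monotone, and we choose $q_0=L$. In either case $q_0-S_t$ has sign $(-1)^t$ for all $t$.

Lemma B.2 now gives $q_t=q_0-S_t$ and $p_t=p_0$ by induction. For any $p_0>2$, we obtain $f_c(W_t)\ge cp_0>1-\beta$ and $\|W_t-W^\star\|_F\ge p_0/\sqrt2>1$. Since $\inf f_c=0$, this proves (2). When $\lambda>0$, the conditions on $p_0$ and $q_0$ define a nonempty open set. ∎

*Proof of (b).* For $k=\infty$, the condition of Lemma B.2 reads $c<1-2\beta$, which holds. By Lemma B.1, for almost every $W_0$ all $p_t$ and $q_t$ are nonzero. Lemma B.2 then gives $p_t=p_0\ne0$ for all $t$, whereas every minimizer has $p=0$. ∎

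## C Proofs in Section 4

*Proof of Theorem 4.1.* Fix $T$ and reset $\lambda_j=\lambda_T$ for $j>T$, which does not affect $W_0,\dots,W_T$. Define

$$
\eta_s=(1-\beta)\sum_{j\ge s}\beta^{j-s}\lambda_j\in[\lambda_T,\lambda_s],\qquad Y_t=W_0-\sum_{s<t}\eta_sG_s .
$$

The updates give $W_t-E_t=W_0-\sum_{j<t}\lambda_jM_j$. The coefficient of $G_s$ in this last sum is $\eta_s-\beta^{t-s}\eta_t$, so

$$
W_t-Y_t=E_t+\eta_t\sum_{s<t}\beta^{t-s}G_s .
$$

Write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. The triangle inequality gives $\|M_t\|_{L^2}\le\sigma$ and $\|E_{t+1}\|_{L^2}\le\rho(\|E_t\|_{L^2}+\lambda_t\sigma)$. Since $\eta_t\le\lambda_s$ for $s\le t$, it follows that

$$
\eta_t\|W_t-Y_t\|_{L^2}\le\sigma\sum_{s<t}(\rho^{t-s}+\beta^{t-s})\lambda_s^2 .\tag{4}
$$

Let $D_t=\frac12\mathbb E\|Y_t-W^\star\|_F^2$. By convexity, Cauchy–Schwarz and $Y_{t+1}=Y_t-\eta_tG_t$,

$$
\begin{aligned}
\lambda_T\,\mathbb E[f(W_t)-f(W^\star)]&\le\eta_t\,\mathbb E\langle G_t,Y_t-W^\star\rangle+\eta_t\,\mathbb E\langle G_t,W_t-Y_t\rangle\\
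&\le D_t-D_{t+1}+\tfrac12\sigma^2\lambda_t^2+\sigma\eta_t\|W_t-Y_t\|_{L^2}.
\end{aligned}
$$

Summing over $t=0,\dots,T$ and using (4) gives

$$
\lambda_T\sum_{t=0}^T\mathbb E[f(W_t)-f(W^\star)]\le\frac12\|W_0-W^\star\|_F^2+\sigma^2\Big(\frac12+\frac\rho{1-\rho}+\frac\beta{1-\beta}\Big)\sum_{t=0}^T\lambda_t^2 .
$$

Divide by $\lambda_T(T+1)$ and apply Jensen's inequality. ∎
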